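# Optimal Revenue for Diffusion Auctions with Colluding Sub-Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. showed that the information diffusion mechanism with a fixed reserve price, APX-R, earns a $1-1/\rho$ fraction of the optimal revenue when values are uniform and the seller has $\rho$ direct neighbours. Their analysis treats each sub-market of the network as one bidder. We ask what the seller can earn if a sub-market really can act as one bidder, by coordinating bids, hiding members and passing the item on. We consider i.i.d. regular values with finite mean, and all truthful mechanisms immune to such collusion.

If the sub-markets grow to i.i.d. bounded sizes and their highest values have a regular distribution, APX-R is exactly revenue-optimal. Without a prior on the network, APX-R with a new reserve has exactly the best worst-case ratio for uniform values, and that ratio is $1-1/\rho+O(1/\rho^2)$. Given a bound on the network size, we determine the best ratio within an absolute constant factor for every such distribution. For monotone hazard rates we determine it within a factor $1+o(1)$ as $\rho\to\infty$, using a new sequential mechanism.

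## 1 Introduction

With i.i.d. regular values, one additional bidder is worth at least as much to a seller as an optimal reserve price [1]. Diffusion auctions recruit such bidders by making it safe for buyers to invite their neighbours. Huang, Hao, Fan, Guo and Li [2] combine the two instruments in their mechanism APX-R. Its revenue depends on the network only through its *sub-markets*, the maximal groups of buyers whose access to the sale is controlled by one member. For uniform values and sub-markets of size at least $\underline k$, they guarantee a fraction $1-1/(\rho\underline k-\underline k+1)$ of the revenue available to a seller who knows everyone.

In their analysis, viewing a sub-market as one bidder is a way to compute revenue. It is also a plausible description of behaviour. The head of a sub-market can keep her contacts out of the auction, buy the item and hand it on. We therefore ask: *which diffusion auction is optimal when sub-markets can collude, and how much does it earn?* The seller still observes a reported network and may use it in any way, but a large sub-market can now pass for a small one.

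### 1.1 Collusion in Auctions

Bidding rings that reallocate the item are classical [3]. Pavlov [4] and Che and Kim [5] give conditions under which Myerson's revenue survives collusion. Aggarwal et al. [6] obtain constant approximations when a given set of buyers is divided among intermediaries in an unknown way. In our problem the number of buyers is itself unknown, and the benchmark grows with it.

Sub-market size is a partially verifiable characteristic. The closest work we know to our Bayesian result is Reuter's study of auctions with such characteristics [7].

### 1.2 Revenue Maximization in Diffusion Auctions

APX-R extends the information diffusion mechanism (IDM) of Li et al. [8]. Bhattacharyya et al. [9] apply Myerson's auction to sub-markets. Huang et al. argue that this discourages invitations, and show the same for the revenue-maximizing, size-dependent reserve of APX-R. Zhang, Zheng and Zhao [10] prove that no mechanism is optimal on all networks at once. Their mechanism CWM has ratio $1/2$ for uniform values.

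Zhang and Tang [11] consider groups that merge into one buyer and resell. They argue that this limits revenue to the highest value outside the winner's branch, an argument that does not cover reserve prices. Zhang et al. [12] give a randomized diffusion auction with a collusion guarantee of their own. We know of no earlier matching bounds on the best worst-case fraction of Myerson's revenue under collusion.

### 1.3 Our Method

Our upper bounds rest on one observation: the utility of a sub-market, as a function of its highest value, cannot fall as the sub-market grows. Table 1 lists the consequences. Throughout, optimality is among mechanisms that are truthful and immune to collusion by a sub-market.

| Values | Knowledge of the network | Result |
|---|---|---|
| Regular, with regular sub-market value | Nested sub-markets with i.i.d. bounded sizes | APX-R is optimal (Theorem 1) |
| Uniform | $\rho$ and $\underline k$ | Exact best ratio, attained by APX-R (Theorem 2) |
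| Non-decreasing density | $\rho$ | The same (Theorem 2) |
| Regular | $\rho$, $\underline k$ and a size bound | Best ratio within a constant factor (Theorem 3) |
| Monotone hazard rate | $\rho$, $\underline k$ and a size bound | Asymptotically best ratio as $\rho\to\infty$ (Theorem 4) |

*Table 1: Summary of results.*

Several ideas are borrowed. Theorem 1 uses an argument in the style of the linkage principle [13]. Random price scales for an unknown number of bidders appear in [14]. Our sequential mechanism falls back on a low price, as the pooling auctions of [15] do. Its price distribution and its constant are those of one-way trading [16].

## 2 Problem Formulation

A network is a directed graph on a seller $s$ and $n$ buyers, all reachable from $s$. An undirected edge counts as two arcs, and arcs into $s$ are ignored. The seller has one item and a set $e_s$ of $\rho$ direct neighbours. Each buyer submits a bid and invites a subset of her out-neighbours. A mechanism sees only the buyers reached by invitations. It chooses allocations $\pi_i$ and payments $p_i$, possibly at random. Payments may be negative, and their expectations are assumed finite.

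Values are i.i.d. from a distribution $F$ on $(0,\bar v)$, where $\bar v\le\infty$. We assume throughout that $F$ has finite mean and a positive, continuously differentiable density $f$. We also assume that $F$ is *regular*, meaning that $\psi(v)=v-(1-F(v))/f(v)$ is non-decreasing.

### 2.1 Data Structure

Buyer $i$ is a *diffusion critical node* (DCN) of $j$ if every path from $s$ to $j$ contains $i$. Let $d_i$ be the set of such $j$, including $i$. A *head* is a buyer with no DCN but herself. The sets $T_x=d_x$, for heads $x$, partition the buyers into *sub-markets*. Every direct neighbour is a head. Put
$$k_x=|T_x|,\qquad V_x=\max_{i\in T_x}v_i,\qquad \Pi_x=\sum_{i\in T_x}\pi_i,\qquad P_x=\sum_{i\in T_x}p_i .$$

### 2.2 Seller's Problem

A mechanism is *individually rational* (IR) if truthful bidding gives non-negative utility. It is *dominant-strategy incentive compatible* (DSIC) if bidding truthfully and inviting everyone is always optimal. Utilities are averaged over the mechanism's coins.

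**Definition 1.** A mechanism is *sub-market collusion-proof* if, for every network, value profile and head $x$, no joint deviation by members of $T_x$ increases their joint utility $V_x\Pi_x-P_x$ when the others act truthfully. It is *admissible* if it is also IR and DSIC.

The joint utility reflects that the group can pass the item to its highest-value member, even a hidden one. The requirement is not automatic. Under CWM, two buyers behind the same head may bid up the price, although the head could buy for them at the reserve.

## 3 Theoretical Benchmark

Let $Z_n$ be the maximum of $n$ values. Myerson's auction [17] among $n$ buyers earns
$$\mathrm{OPT}_n=\mathbb E\,\psi(Z_n)^+=\int_0^\infty\big(1-\Pr[\psi(v)\le y]^n\big)\,dy .$$
Hence $\mathrm{OPT}_n$ is non-decreasing and $\mathrm{OPT}_n/n$ is non-increasing.

A posted price $p$ earns $g_n(p)=p(1-F(p)^n)\le \mathrm{OPT}_n$, so $\mathrm{OPT}_n\to\bar v$. With $\kappa=1-1/e$, some price $p(n)$ satisfies $g_n(p(n))\ge\kappa\,\mathrm{OPT}_n$ [18]. The virtual value of $F^k$, whose density is $h_k=kF^{k-1}f$, is
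$$\phi_k(v)=v-\frac{1-F^k(v)}{h_k(v)}\le\psi(v).$$

Fix $\underline k\ge1$, put $\underline n=\rho\underline k$, and fix $\bar n\in[\underline n,\infty]$. Consider the networks with $\rho$ direct neighbours, at most $\bar n$ buyers and all $k_x\ge\underline k$. The choice $\underline k=1$, $\bar n=\infty$ imposes no restriction.

**Definition 2.** The *ratio* of a mechanism is the infimum over these networks of its expected revenue divided by $\mathrm{OPT}_n$. Let $\alpha^*$ be the supremum of the ratios of admissible mechanisms, which may depend on $F,\rho,\underline k,\bar n$.

Our upper bounds on $\alpha^*$ use only disjoint undirected paths attached to $s$. Let $G_n$ have $\rho-1$ paths of $\underline k$ buyers and one *long path* holding the remaining buyers. We call $G_{\underline n}$ the *balanced network*.

## 4 Collusion-Proof Mechanisms

### 4.1 Mechanism APX-R

APX-R with reserve $r$ makes no sale if all bids are below $r$. Otherwise let $z_1,\dots,z_l$ be the DCNs of the highest bidder, in order from the seller. Let $y_j$ be the maximum of $r$ and the bids outside $d_{z_j}$. The winner is the first $z_j$ who has $j=l$ or whose bid equals $y_{j+1}$. She pays $y_j$, and each earlier $z_i$ pays $y_i-y_{i+1}$.

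The winning sub-market thus pays $y_1$ in total. For constant $r$ this is IDM with a dummy direct neighbour bidding $r$, and it is IR and DSIC [2, 8].

### 4.2 Basic Properties

**Lemma 1 (Hiding).** *Obtain $G'$ from $G$ by deleting arcs that start in $T_x$. All buyers outside $T_x$ remain reachable, and $x$ remains a head. Her new sub-market consists of the reachable members of $T_x$, which are those reachable from $x$ inside $T_x$.*

*Proof.* An outside buyer has a path from $s$ that avoids $x$, and hence all of $T_x$. This path survives. A simple path from $s$ to $x$ meets $T_x$ only at its end, so these paths are unchanged. Reachable members of $T_x$ still have $x$ as a DCN. Finally, a simple path from $x$ to a member cannot visit an outside buyer, since that would give a route to the member avoiding $x$. ∎

**Proposition 1.** *APX-R is admissible for any reserve chosen independently of the buyers' actions.*

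*Proof.* Let $y$ be the maximum of the reserve and the bids outside $T_x$. By Lemma 1, any deviation gives $T_x$ either the item at total price $y$ or nothing at price $0$. Truthful play gives $(V_x-y)^+$. ∎

**Lemma 2 (Sub-Market Utility).** *Fix an admissible mechanism. Given the values in $T_x$, its expected joint utility in $G$ is a function $U=U_x^G$ of $V_x$ alone. This function is non-negative and convex, with slopes in $[0,1]$. The conditional expectations of $\Pi_x$ and $P_x$ are almost surely $U'(V_x)$ and $V_xU'(V_x)-U(V_x)$. Moreover:*

*(a) $\mathbb E P_x=\mathbb E[\Pi_x\phi_{k_x}(V_x)]-U(0)$.*

*(b) Sub-markets with $j$ buyers in total pay at most $\mathrm{OPT}_j$ in expectation.*

*(c) $U_x^G\ge U_x^{G'}$ for every $G'$ as in Lemma 1.*

*Proof.* Let $q(\mathbf b)$ and $P(\mathbf b)$ be the expected allocation and payment of $T_x$ when it bids $\mathbf b$ and invites everyone. Put $U(v)=\sup_{\mathbf b}\,(vq(\mathbf b)-P(\mathbf b))$. By collusion-proofness, every $\mathbf b$ with largest entry $v$ attains this supremum, so $q(\mathbf b)$ is a subgradient at $v$. A convex function is differentiable outside a countable set, and IR gives $U\ge0$.

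Part (a) follows from $\mathbb E\,U(V_x)=U(0)+\int U'(1-F^{k_x})$. Part (b) follows from (a) and $\phi_k\le\psi$. For (c), the group can delete the arcs and then submit any bids available in $G'$. ∎

## 5 Exact Revenue Maximization

Suppose first that the seller has a prior on the network. For each $x\in e_s$, fix nested graphs $B_x^1\subset B_x^2\subset\cdots$, where $B_x^k$ has $k$ buyers, all reachable from $x$. Different $x$ use disjoint sets of buyers. Under a *growth prior*, $x$ heads $B_x^{k_x}$, where the sizes $k_x$ are i.i.d. from a finitely supported law $\mu$. The sequences may also be random and independent of the sizes and values, since we can condition on them.

Each $V_x$ then has distribution $H=\sum_k\mu_kF^k$. Let $\phi_H$ be its virtual value.

**Theorem 1 (Optimality of APX-R).** *Under a growth prior with $H$ regular, APX-R with a constant reserve solving $\phi_H(r)=0$ maximizes expected revenue among all admissible mechanisms.*

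*Proof.* Fix an admissible mechanism and a head $x$. Let $U_k$ be $U_x^G$ for $k_x=k$, averaged over the other sizes. By Lemma 2(c), $U_k\ge U_{k-1}$. The posterior
$$\beta_k(v)=\Pr[k_x\ge k\mid V_x=v]=\frac{\sum_{j\ge k}\mu_j\,jF^{j-1}(v)}{\sum_{j}\mu_j\,jF^{j-1}(v)}$$
is non-decreasing in $v$. Given $V_x=v$, the expected joint utility and allocation are
$$\bar U=U_1+\sum_{k\ge2}\beta_k(U_k-U_{k-1}),\qquad \bar q=U_1'+\sum_{k\ge2}\beta_k(U_k'-U_{k-1}').$$
The function $\bar U$ is locally Lipschitz, and almost everywhere
$$\bar U'=\bar q+\sum_{k\ge2}\beta_k'(U_k-U_{k-1})\ge\bar q .$$
Since $\bar U\ge0$, we get $\bar U(v)\ge\int_0^v\bar q$. Therefore
$$\mathbb E P_x=\mathbb E[V_x\bar q(V_x)-\bar U(V_x)]\le\mathbb E[\Pi_x\phi_H(V_x)].$$
Summing over $x$ bounds the revenue by $\mathbb E\max_x\phi_H(V_x)^+$. This is the revenue of a second-price auction with reserve $r$ on the values $V_x$, which equals that of APX-R. ∎

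In this setting, no use of the reported sizes improves on a constant reserve. The next proposition, proved in Appendix A, gives two cases where the theorem applies.

**Proposition 2.** *$H$ is regular if $f$ is non-decreasing, or if $\mu$ has non-decreasing hazard rate $\Pr[k_x=k\mid k_x\ge k]$.*

## 6 Optimal Approximation Guarantees

We now drop the prior. In this section $\bar v=1$, $\bar n=\infty$ and $k=\underline k$. We assume one of the following:

- **(U)** $F$ is uniform and $k$ is arbitrary.
- **(D)** $f$ is non-decreasing and $k=1$.

In both cases $h_k$ is non-decreasing and $\phi_k$ is strictly increasing. The root $\gamma$ of $\phi_k$ is the reserve proposed in [2].

### 6.1 Computation of Expected Revenue

Define
$$a(r)=\mathbb E\big[\phi_k(Z_{\underline n})\mathbf 1_{Z_{\underline n}\ge r}\big],\qquad b(r)=1-\int_r^1F^{(\rho-1)k}(v)\,dv .$$
APX-R earns $a(r)$ on the balanced network, and its revenue on $G_n$ tends to $b(r)$ as $n\to\infty$. On $[\gamma,1]$, $a$ strictly decreases to $0$ and $b$ strictly increases to $1$. Let $r^*\in(\gamma,1)$ be the unique solution of
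$$a(r)=b(r)\,\mathrm{OPT}_{\underline n}. \tag{1}$$

A solution exists because the left side is larger at $\gamma$. Under (D), this holds since $a(\gamma)=\mathrm{OPT}_\rho$. Under (U), put $K=(\rho-1)k+1$. Then $b(r)=1-(1-r^K)/K$, and integration gives
$$(\underline n+1)\,a(r)=\underline n\,b(r)-\rho r^K\big((k+1)r^k-1\big).$$
The last term vanishes at $\gamma$, while $(\underline n+1)\mathrm{OPT}_{\underline n}=\underline n-1+2^{-\underline n}<\underline n$. In this case (1) becomes
$$\rho r^K\big((k+1)r^k-1\big)=(1-2^{-\rho k})\Big(1-\frac{1-r^K}{K}\Big). \tag{2}$$

**Lemma 3 (Exact Ratio of APX-R).** *For $r\in[\gamma,r^*]$, APX-R has ratio exactly $b(r)$.*

*Proof.* Write $b=b(r)$. The networks $G_n$ show that the ratio is at most $b$.

In any network, the second-highest sub-market value has distribution function $F^n\big(1+\sum_x(F^{-k_x}-1)\big)$. The sum does not decrease when two sub-markets merge, or when a buyer moves from a smaller one to a larger one. So $G_n$ is the worst network with $n$ buyers. With $w=(\rho-1)(F^{-k}-1)$, its revenue is
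$$b-rF^n(r)-\int_r^1F^nw .$$
Subtracting $b\,\mathrm{OPT}_n$ leaves $\mathbb E\,\Theta(Z_n)$, where
$$\Theta(v)=b\big(1-\psi(v)^+\big)-r\mathbf 1_{v<r}-\int_{\max(r,v)}^1w .$$

Let $Z=Z_{\underline n}$ and $\tau(t)=\mathbb E[\Theta(Z)\mathbf 1_{Z\ge t}]$. We claim that $\tau\ge0$. Since $r\le r^*$, we have $\tau(0)=a(r)-b\,\mathrm{OPT}_{\underline n}\ge0$. Also $\Theta\le0$ on $(0,r)$, because
$$b-r=\int_r^1\big(1-F^{(\rho-1)k}\big)\le(\rho-1)\int_r^1(1-F^k)\le\int_r^1w .$$
So $\tau(t)\ge0$ for $t\le r$. On $[r,1)$ we have $\psi\ge\phi_k\ge0$, and there are two cases.

*Case (U).* Here $\Theta(v)/(1-v)=2b-\frac1{1-v}\int_v^1w$ is non-decreasing, since $w$ is non-increasing. Thus $\Theta$ changes sign at most once, from negative to positive. Together with $\tau(0)\ge0$, this proves the claim.

*Case (D).* Convexity gives $F(v)\le v$, so $b\ge1-1/\rho$. Using $1-\psi\ge(1-F)/f$, we obtain for $t\ge r$
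$$\tau(t)\ge b\rho\int_t^1F^{\rho-1}(1-F)-\int_t^1F^\rho w=(b\rho-\rho+1)\int_t^1F^{\rho-1}(1-F)\ge0 .$$

Finally, $\mathbb E\,\Theta(Z_n)=(n/\underline n)\,\mathbb E[\Theta(Z)F^{n-\underline n}(Z)]$. The function $F^{n-\underline n}$ is a non-negative mixture of the indicators $\mathbf 1_{v\ge t}$, so this expectation is non-negative. ∎

### 6.2 Impossibility of a Better Ratio

**Lemma 4 (Trade-Off).** *Let $r\in[\gamma,1)$. An admissible mechanism with ratio at least $b(r)$ earns at most $a(r)$ on the balanced network.*

*Proof.* Let $R$ be its revenue on the balanced network, and let $U_x$ be its utility functions there, extended continuously to $1$. Lengthen the path of $x$ to $j$ buyers. The item is worth at most $1$ and all joint utilities are non-negative, so by Lemma 2(c) the revenue is now at most $1-\mathbb E\,U_x(Z_j)$. Letting $j\to\infty$ gives
$$U_x(1)\le1-b(r)\quad\text{for every }x. \tag{3}$$

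Put $\nu=h_k(r)\phi_k(r)\ge0$ and $\chi(v)=v-(1-F^k(v)+\nu)/h_k(v)$. The function $\chi$ is increasing and vanishes at $r$. Since $U_x(1)=U_x(0)+\mathbb E[\Pi_x/h_k(V_x)]$, Lemma 2(a) gives
$$R-\nu\sum_xU_x(1)=\mathbb E\sum_x\Pi_x\chi(V_x)-(1+\nu)\sum_xU_x(0)\le\mathbb E\max_x\chi(V_x)^+ .$$
APX-R with reserve $r$ attains equality both here and in (3). Hence the right side equals $a(r)-\nu\rho(1-b(r))$, and (3) yields $R\le a(r)$. ∎

### 6.3 Compare with Maximum Possible Revenue

**Theorem 2 (Optimal Reserve Price).** *Under (U) or (D), with $\bar n=\infty$, we have $\alpha^*=b(r^*)$, and APX-R with reserve $r^*$ attains it. Under (U), $r^*$ is given by (2), and*
$$1-\frac1K<\alpha^*=1-\frac{1-(r^*)^K}{K}\le1-\frac1K+\frac2{\rho K},\qquad K=\rho\underline k-\underline k+1 .$$

*Proof.* Lemma 3 shows that $b(r^*)$ is attained. By Lemma 4 and (1), any admissible mechanism with ratio at least $b(r^*)$ earns at most $b(r^*)\mathrm{OPT}_{\underline n}$ on the balanced network. So its ratio is no larger.

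It remains to show $(r^*)^K\le2/\rho$. If $(r^*)^k\ge3/4$, this follows from (2), whose right side is at most $1$. Otherwise $(r^*)^K\le(3/4)^{\rho-1}\le2/\rho$. ∎

Thus the guarantee $1-1/K$ of [2] can always be improved, but no admissible mechanism removes more than a $2/\rho$ share of its loss.

### 6.4 Compare with Myerson's Revenue

Huang et al. also require the revenue never to fall below $\mathrm{OPT}_\rho$, that of Myerson's auction among the direct neighbours. With this extra requirement and $\underline k=1$, their reserve is optimal.

**Corollary 1.** *Assume (D). Among admissible mechanisms that earn at least $\mathrm{OPT}_\rho$ on every network, APX-R with reserve $\gamma$ has the largest ratio. For uniform values this ratio is $1-(1-2^{-\rho})/\rho$.*

*Proof.* APX-R meets the requirement because the direct neighbours lie in different sub-markets. A mechanism with ratio above $b(\gamma)$ has ratio at least $b(r)$ for some $r\in(\gamma,1)$. By Lemma 4 it earns at most $a(r)<a(\gamma)=\mathrm{OPT}_\rho$ on the balanced network. ∎

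## 7 Extensions to Other Regular Distributions

### 7.1 General Regular Distributions

Let $\bar n<\infty$. Define the *number of scales* $L$ as the greatest length of a sequence $\underline n\le n_1<\dots<n_L\le\bar n$ in which each step at least doubles $\mathrm{OPT}_n$ and at least halves $\mathrm{OPT}_n/n$.

**Theorem 3 (Number of Scales).** *For every $F$ as in Section 2, all $\rho$ and $\underline k$, and finite $\bar n$,*
$$\frac1{4L}\le\alpha^*\le\frac{28}L .$$
*APX-R with a random reserve achieves the lower bound.*

*Proof.* **Lower bound.** Split $[\underline n,\bar n]$ into consecutive blocks. The block starting at $\ell$ ends at the largest $u\le\bar n$ such that
$$\mathrm{OPT}_u<2\,\mathrm{OPT}_\ell\quad\text{or}\quad \mathrm{OPT}_u/u>\mathrm{OPT}_\ell/(2\ell).$$
The starting points form a sequence as in the definition of $L$, so there are at most $L$ blocks.

Let $n\in[\ell,u]$. If the first inequality holds, then $g_n(p(\ell))\ge\kappa\,\mathrm{OPT}_\ell\ge\kappa\,\mathrm{OPT}_n/2$. If the second holds, concavity in $n$ gives $g_n(p(u))\ge(n/u)\kappa\,\mathrm{OPT}_u\ge\kappa\,\mathrm{OPT}_n/2$. So one price serves each block. APX-R with reserve $p$ earns at least $g_n(p)$. Choosing a block uniformly gives ratio at least $\kappa/(2L)>1/(4L)$.

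**Upper bound.** Fix an admissible mechanism with ratio $\alpha$ and a longest sequence $(n_i)$. Write $O_i=\mathrm{OPT}_{n_i}$. Let $U_i$ be the utility function of the long path in $G_{n_i}$, continued with slope $1$ beyond $\bar v$ if $\bar v<\infty$. Define
$$\sigma_i(v)=\inf_{y\ge v}U_i(y)/y\in[0,1].$$
This is non-decreasing in $v$, and in $i$ by Lemma 2(c).

The payment at value $v$ is $P=vU_i'(v)-U_i(v)$. If $P>0$, convexity gives, for $y\ge2v$,
$$\frac{U_i(y)}y\ge U_i'(v)-\frac Py\ge\frac{U_i(v)}v+\frac P{2v}.$$
Hence $P\le2v(\sigma_i(2v)-\sigma_i(v))$, which also holds when $P\le0$.

Let $\xi$ be uniform on $(0,1)$ and put $p_i=\frac12\inf\{v>0:\sigma_i(v)\ge\xi\}$. Then $p_1\ge\dots\ge p_L$. If $\sigma_i(v)<\xi\le\sigma_i(2v)$, then $p_i\le v\le2p_i$. So the long path pays at most $4\,\mathbb E\,g_{n_i}(p_i)$ in expectation, where an infinite price contributes zero.

We now show that a falling sequence of prices serves only a bounded number of scales. Recall that
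$$\kappa\min(1,nq)\le1-(1-q)^n\le\min(1,nq).$$
The numbers $n_i(1-F(p_i))$ are non-decreasing. Suppose exactly $j$ of them are at most $1$. For $i>j$,
$$g_{n_i}(p_i)\le p_{j+1}\le O_{j+1}/\kappa\le2^{j+1-i}O_i/\kappa .$$
For $i\le j$ we have $n_j(1-F(p_i))\le1$, so
$$g_{n_i}(p_i)\le\frac{n_i}{n_j}\cdot\frac{g_{n_j}(p_i)}\kappa\le\frac{n_i}{n_j}\cdot\frac{O_j}\kappa\le2^{i-j}O_i/\kappa .$$
Thus $\sum_ig_{n_i}(p_i)/O_i\le4/\kappa$. The other paths pay at most $O_1\le2^{1-i}O_i$ by Lemma 2(b). Summing the ratios over the $L$ networks gives $\alpha L\le16/\kappa+2<28$. ∎

**Corollary 2.** *For $\bar n=\infty$, $\alpha^*>0$ if and only if $F$ has bounded support.*

*Proof.* If $\bar v<\infty$, any reserve $p\in(0,\bar v)$ gives ratio at least $g_1(p)/\bar v$. Otherwise $\mathrm{OPT}_n\to\infty$, while $\mathrm{OPT}_n/n\le\mathbb E Z_n/n\to0$ because the mean is finite. So $L\to\infty$ as $\bar n\to\infty$. ∎

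### 7.2 Monotone Hazard Rates

Suppose now that $f/(1-F)$ is non-decreasing (MHR) and $\bar n<\infty$. Let $t_n=F^{-1}(1-1/n)$ and $A=t_{\bar n}/t_{\underline n}$. Let $c\ge1$ be the solution of
$$(c-1)e^c=A-1 .$$
Put $\delta=(\ln\rho)^{-1/2}$ and assume that $\rho$ is large enough for $\delta\le1/4$. Rescale values so that $t_{\underline n}=1$.

**Lemma 5 (Concentration).** *For $n\ge\underline n$:*

*(i) $\mathbb E(Z_n-t_n)^+\le\delta^2$, and $\mathbb E Z_j\ge t_n-2\delta^2$ whenever $j\ge n/2$.*

*(ii) $t_n-2\delta^2\le\mathrm{OPT}_n\le t_n+\delta^2$.*

*(iii) $t_{n'}-t_n\le\delta^2\ln(n'/n)$ for $n'\ge n$.*

*(iv) Any fixed set of at least $\delta n$ buyers contains a value of at least $(1-\delta)t_n$ with probability at least $1-\delta$.*

*Proof.* A value can be written as $\zeta(E)$, where $E$ is a standard exponential and $\zeta$ is the inverse of $-\ln(1-F)$. By MHR, $\zeta$ is concave, with $\zeta(0)=0$ and $\zeta(\ln n)=t_n$. Hence for $y\ge0$,
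$$|\zeta(y)-t_n|\le\frac{t_n}{\ln n}|y-\ln n|\le\delta^2|y-\ln n| .$$
This gives (iii).

The maximum $M_j$ of $j$ exponentials satisfies $\Pr[M_j>\ln j+y]\le e^{-y}$ and $\Pr[M_j<\ln j-y]\le\exp(-e^y)$. So the positive and negative parts of $M_j-\ln j$ have mean at most $1$, which gives (i). The two largest exponentials differ by $1$ in expectation, and $\mathrm{OPT}_n$ lies between the expectations of the two largest values. This gives (ii).

For (iv), concavity gives $\zeta((1-\delta)\ln n)\ge(1-\delta)t_n$, so each buyer qualifies with probability at least $n^{\delta-1}$. All fail with probability at most $\exp(-\delta n^\delta)\le\exp(-\delta e^{1/\delta})\le\delta$. ∎

The following mechanism tries a high price first and keeps a few sub-markets as a fallback.

> **Algorithm 1: SEQ-R.**
> 1. Draw a uniformly random set $S\subseteq e_s$ of size $\lceil\delta\rho\rceil$. Independently draw $X$ with density $1/(c(y-1))$ on $[c,A]$. If $A=1$, set $X=1$.
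> 2. Give each path from $s$ the cost (number of its vertices in $S$, length), compared lexicographically. Order the heads by the cost of their cheapest paths, breaking ties by a fixed index.
> 3. Visit the sub-markets in this order. In $T_x$, run APX-R with $x$ as the only direct neighbour. Use reserve $1-\delta$ if $x\in S$, and $(1-\delta)X$ otherwise. Stop at the first sale.

**Proposition 3.** *SEQ-R is admissible for every outcome of its coins.*

*Proof.* IR is inherited from APX-R. Consider a deviation by one or more members of $T_x$. We may regard the other buyers' actions as truthful in some network. By Lemma 1, if $x$ is visited, the deviators face the same APX-R auction on $T_x$ as before, where deviating gains nothing. It remains to show that a deviation cannot cause an unvisited $x$ to be visited.

Suppose a head $y$ precedes $x$, and a buyer $j\in T_y$ meets the reserve of $y$. A cheapest path to $y$ avoids $x$, hence $T_x$, and survives the deviation. The new head $y'$ of $j$ is a DCN of $y$, so it lies on this path. The cost of $x$ is unchanged, so $y'$ precedes $x$. If $y\in S$ then $y'=y$, and otherwise $y$ had the higher reserve. In both cases $j$ meets the reserve of $y'$, and the sale still ends before $x$. ∎

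**Theorem 4 (Asymptotically Optimal Ratio).** *For MHR values and finite $\bar n$, as $\rho\to\infty$,*
$$\alpha^*=\frac{1+O(1/\sqrt{\ln\rho})}{c},$$
*uniformly in $F$, $\underline k$ and $\bar n$. SEQ-R achieves this ratio.*

*Proof.* **Lower bound.** Take a network with $n$ buyers, so that $1\le t_n\le A$.

Suppose $X\le t_n$. By Lemma 5(iv), the highest value is at least $(1-\delta)X$ with probability at least $1-\delta$. A fixed shortest path to its owner contains one direct neighbour, so it avoids $S$ with probability at least $1-2\delta$. When both events occur, her head precedes all of $S$, and the item sells for $(1-\delta)X$.

Suppose $X>t_n$. The sub-markets headed by $S$ contain at least $\delta\underline n$ buyers. By Lemma 5(iv), the item sells with probability at least $1-\delta$, for at least $1-\delta$.

The revenue is therefore at least
$$(1-4\delta)\,\mathbb E\big[1+(X-1)\mathbf 1_{X\le t_n}\big]=(1-4\delta)\Big(1+\frac{(t_n-c)^+}c\Big)\ge(1-4\delta)\frac{t_n}c .$$
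By Lemma 5(ii), the ratio is at least $(1-5\delta)/c$.

**Upper bound.** Fix an admissible mechanism with ratio $\alpha>0$. Lemma 2(b) gives $\alpha\le1$, so we may assume $c>1+\delta$. Set
$$\eta=2\delta^2,\qquad J=\lceil c/\delta\rceil,\qquad \epsilon=c/J\in[\delta/2,\delta],\qquad w_j=(c-1)e^{j\epsilon}\quad(0\le j\le J).$$
Then $w_J=A-1$. Let $n_j$ be the least $n$ with $t_n\ge1+w_j$. By Lemma 5(iii), $2\underline n\le n_j\le\bar n$ and $t_{n_j}\le1+w_j+\delta^2$.

In $G_{n_j}$, let $V$ be the highest value on the long path and $Y$ the highest value elsewhere. Lemma 5 gives
$$\mathbb E(V-1-w_j)^+\le\eta,\qquad \mathbb E(Y-1)^+\le\eta,\qquad \min(\mathbb E V,\mathrm{OPT}_{n_j})\ge1+w_j-\eta .$$
Let $Q_j$ be the probability that the long path gets the item, and write its expected payment as $(1+w_j)Q_j-u_j$. Its expected joint utility is at most $u_j+\eta$, so $u_0\ge-\eta$.

In $G_{n_{j+1}}$, the long path can shorten itself to produce $G_{n_j}$ and bid fresh samples from $F$. Collusion-proofness therefore implies
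$$u_{j+1}\ge u_j+(w_{j+1}-w_j)Q_j-2\eta . \tag{4}$$

By IR, the other paths in $G_{n_j}$ pay at most $1-Q_j+\eta$. So $\alpha(1+w_j-\eta)\le1+w_jQ_j-u_j+\eta$, which gives
$$z_j:=\alpha+\frac{u_j-1+\alpha-2\eta}{w_j}\le Q_j\le1 .$$
Substituting $Q_j\ge z_j$ in (4) yields
$$z_{j+1}\ge z_j+\alpha(1-e^{-\epsilon})-2\eta/w_{j+1}.$$
We have $J(1-e^{-\epsilon})\ge c(1-\delta)$ and $\sum_{j\ge1}1/w_j\le2/((c-1)\delta)$. Summing over $j$ and using $u_0\ge-\eta$, we get
$$1\ge z_J\ge\alpha+\alpha c(1-\delta)-\frac{1-\alpha+3\eta+4\eta/\delta}{c-1}.$$
Multiplying by $c-1$ gives $c+14\delta\ge\alpha c^2(1-\delta)$. Hence $\alpha\le(1+20\delta)/c$. ∎

**Proposition 4.** *In the same setting, APX-R with any deterministic constant reserve has ratio at most $1/A+O(\delta)$.*

*Proof.* If $r\le1+\delta$, the revenue on $G_{\bar n}$ is at most $\mathbb E\max(r,Y)\le1+2\delta$. If $r>1+\delta$, the revenue on the balanced network is at most
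$$\mathbb E\big[Z_{\underline n}\mathbf 1_{Z_{\underline n}>1+\delta}\big]\le(1+1/\delta)\,\mathbb E(Z_{\underline n}-1)^+\le2\delta .$$
Now apply Lemma 5(ii). ∎

## 8 Numerical Values

Table 2 evaluates Lemma 3 and Theorem 2 for uniform values with no knowledge of the network beyond $\rho$.

| $\rho$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Guarantee in [2] | 0 | 0.500 | 0.667 | 0.800 | 0.900 |
| Exact ratio of $\gamma=1/2$ | 0.500 | 0.625 | 0.708 | 0.806 | 0.900 |
| Optimal reserve $r^*$ | 0.750 | 0.757 | 0.765 | 0.783 | 0.822 |
| Optimal ratio $\alpha^*$ | 0.750 | 0.787 | 0.816 | 0.859 | 0.914 |

*Table 2: Uniform values on $[0,1]$, with $\underline k=1$ and $\bar n=\infty$.*

For exponential values, $A=\ln\bar n/\ln\underline n$. If $\bar n=\underline n^3$ and $\rho\to\infty$, the ratio of SEQ-R tends to the optimum $1/c\approx0.68$. APX-R with a deterministic reserve achieves at most $1/3+o(1)$.

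## 9 Conclusions and Discussion

Collusion within sub-markets gives a reason to use APX-R. Among admissible mechanisms, it is exactly optimal under growth priors with regular $H$, and in the worst case for uniform values. For unbounded values with finite mean, no admissible mechanism has a positive ratio on all networks. Theorems 3 and 4 quantify what a bound on the network size restores.

The upper bounds rely on collusion-proofness and do not apply to mechanisms that are only DSIC. The positive results cover single buyers and whole sub-markets, but not arbitrary coalitions or false identities. Two questions remain open: whether reported sizes can help when $H$ is irregular, and what the exact ratio is for MHR values at fixed $\rho$.

## Appendix A: Proof of Proposition 2

If $f$ is non-decreasing, so is the density $\sum_k\mu_kh_k$ of $H$, and $\phi_H$ is increasing.

For the second case, note that $(1/(1-F))''=\psi'f^2/(1-F)^3$. So regularity is equivalent to convexity of $1/(1-F)$. Put $\ell_j=\Pr[k_x>j]$ and $D(z)=\sum_{j\ge0}\ell_jz^j$. Then $1/(1-H)=\Phi(1/(1-F))$, where
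$$\Phi(t)=\frac1{1-\sum_k\mu_k(1-1/t)^k}=\frac t{D(1-1/t)} .$$
The function $\Phi$ is increasing, so it suffices to prove that it is convex. At $z=1-1/t$, its second derivative is $(2D'^2-DD'')/(tD)^3$.

Let $I$ take the value $j$ with probability $\ell_jz^j/D(z)$. By hypothesis, $\ell_{j+i}/\ell_j$ is non-increasing in $j$. So the law of $I-i$ given $I\ge i$ lies below that of $I$ in the likelihood-ratio order, and
$$\Pr[I\ge i+j]\le\Pr[I\ge i]\Pr[I\ge j].$$
Summing over $i,j\ge1$ gives $\mathbb E[I(I-1)]\le2(\mathbb E I)^2$. This is $DD''\le2D'^2$. ∎

## References

[1] J. Bulow, P. Klemperer. Auctions versus negotiations. *American Economic Review* 86, 1996.

[2] Y. Huang, D. Hao, Z. Fan, Y. Guo, B. Li. Approximate revenue maximization for diffusion auctions. arXiv:2507.14470.

[3] R. P. McAfee, J. McMillan. Bidding rings. *American Economic Review* 82, 1992.

[4] G. Pavlov. Auction design in the presence of collusion. *Theoretical Economics* 3, 2008.

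[5] Y.-K. Che, J. Kim. Optimal collusion-proof auctions. *Journal of Economic Theory* 144, 2009.

[6] G. Aggarwal, K. Bhawalkar, G. Guruganesh, A. Perlroth. Maximizing revenue in the presence of intermediaries. arXiv:2111.10472.

[7] M. Reuter. Revenue maximization with partially verifiable information. CRC TR 224 Discussion Paper 395, 2023.

[8] B. Li, D. Hao, D. Zhao, T. Zhou. Mechanism design in social networks. *AAAI*, 2017.

[9] R. Bhattacharyya, P. Dave, P. Dey, S. Nath. Optimal referral auction design. arXiv:2208.09326.

[10] Y. Zhang, S. Zheng, D. Zhao. Optimal diffusion auctions. arXiv:2302.02580.

[11] Y. Zhang, P. Tang. A truthful referral auction over networks. arXiv:2302.08135.

[12] X. Zhang, Z. Li, Y. Cao, Y. Huang, H. Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221.

[13] P. Milgrom, R. Weber. A theory of auctions and competitive bidding. *Econometrica* 50, 1982.

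[14] M. Hajiaghayi, R. Kleinberg, T. Sandholm. Automated online mechanism design and prophet inequalities. *AAAI*, 2007.

[15] J. Anunrojwong, S. Balseiro, O. Besbes. Robust auction design with support information. arXiv:2305.09065.

[16] R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 2001.

[17] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.

[18] S. Chawla, J. Hartline, D. Malec, B. Sivan. Multi-parameter mechanism design and sequential posted pricing. *STOC*, 2010.
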